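\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{booktabs}

\newenvironment{keywords}{\par\medskip\noindent\textbf{Key words:} }{\par\medskip}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Mn}{\mathbb{M}_n}
\newcommand{\MRD}{\mathrm{MRD}}
\newcommand{\Vcl}{V_{\mathrm{cl}}}
\newcommand{\Vrow}{V_{\mathrm{row}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eop}{\hfill$\square$}

\title{How Wrong Is the Row-Level Sandwich? Sharp Bounds and Grid-Free
Confidence Bands for Additive-Hazards Sequential Trial Emulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sequential trial emulation, one subject supplies records to many overlapping
trials. For the weighted Aalen estimator of the marginal risk difference, Karim
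(2026) proved a normal limit for a fixed-weight linearisation at finitely many
horizons, and showed that the row-level sandwich variance is too small if a certain
covariance is assumed positive. We determine what happens without that assumption.
Take $K$ visits, an integer horizon $\tau\ge2$, and a structural model that holds given
the history at trial entry. The ratio of the subject-clustered to the row-level
variance is then at most an explicit constant $\kappa(\tau,K)$, equal to
$1+\tau(\tau-1)/2$ when $K\ge2\tau-2$, and every value in $(0,\kappa)$ occurs. The sign
assumption can therefore fail. On a sufficiently fine visit grid, under boundedness
conditions, it must hold: the control-arm part of the row-level variance is $O(1/K)$,
while an information inequality keeps the true control-arm variance away from zero. We
also prove a functional limit theorem for the estimator with estimated weights,
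centred at its population target. It allows a misspecified outcome model, covers the
constant hazard difference, and places no restriction on the growth of $K$ with the
sample size. It yields multiplier bands with asymptotically exact coverage over a
continuum of horizons.
\end{abstract}

\begin{keywords}
Additive hazards; Confidence bands; Design effect; Information inequality;
Inverse probability weighting; Sandwich variance; Sequential trial emulation.
\end{keywords}

\section{Introduction}

\textbf{Background and motivation.}
Sequential trial emulation (STE) opens a new trial at every visit, enrols whoever is
still untreated, and analyses the stacked trials together \citep{gran2010}.
\citet{keogh2023} fit the additive model of \citet{aalen1989} to the stack, with
weights that correct for censoring controls when they start treatment, and standardise
the fit to obtain a risk-difference curve. With $K$ visits one subject can supply
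$K(K+1)/2$ records. A variance formula may treat either the records or the subjects as
independent, and the two answers can be far apart.

\citet{karim2026} developed the theory of this estimator for fixed $K$ and a finite set
of horizons. Proposition~1 of that paper gives asymptotic normality and a consistent
subject-clustered variance when the weights and the standardisation population are held
fixed. Proposition~2 shows that the row-level sandwich omits a covariance $\Delta$, and
so is anticonservative under the condition $\Delta>0$, labelled (C5). Proposition~3
justifies multiplier bands on the finite grid, with or without a correction for weight
estimation.

Several neighbouring problems have also been studied. \citet{limozin2025} compare
interval methods for pooled-logistic STE by simulation. \citet{demonte2026} prove
asymptotic normality, with estimated weights and standardisation, for a discrete-time
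parametric model of nested trials, and give bands over a finite parameter vector.
\citet{overgaard2026} obtain the full sandwich for clone--censor--weight analyses on a
fixed grid. Earlier, \citet{gong2013} proved asymptotic normality for weighted hazard
regression on stacked landmark data, and \citet{ryalen2019} proved consistency of the
weighted Aalen estimator in continuous-time marginal structural models.

\textbf{The open problem.}
\citet{karim2026} checks (C5) numerically and observes that it might fail. That leaves
open whether it does fail, when it can be proved, and how large the error of the
row-level variance can be. In addition, the visit width is chosen by the analyst, and
weekly or daily trials make $K$ large. We know of no limit theory for this estimator
that allows the number of trials to grow.

\textbf{Contributions.} We strengthen all three propositions.

\textbf{The exact range of the error.}
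Theorem~2 gives the best possible upper bound on the ratio of the clustered to the
row-level variance, for every $K$ and every integer horizon. For $\tau\ge2$ it shows
that all smaller positive ratios occur. The bound is quadratic in the number of
overlapping trials.

\textbf{Anticonservatism without a sign assumption.}
Theorem~3 proves (C5) once the grid is finer than an explicit threshold. It makes no
assumption about the direction of confounding or the correlation between trials. The
under-coverage it establishes concerns the computed estimator and the population risk
difference.

\textbf{Inference on any grid.}
Theorems~1 and~4 give a Gaussian approximation for the whole curve, consistent variances
and asymptotically exact bands, along any sequence $K=K_n$. Theorem~1 also covers the
constant hazard difference, whose linearity \citet{karim2026} takes from
\citet{linying1994} without a proof for the stacked design. The three terms of the
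risk-difference influence function already appear in \citet{karim2026}. What we add is
that the expansion holds uniformly in time and in the design.

\textbf{Roadmap.}
Section~\ref{sec:methods} defines the estimators. Section~\ref{sec:theory} lists the
conditions and theorems, Section~\ref{sec:results} gives examples and numerical
consequences, and Section~\ref{sec:disc} discusses their use and limits. The proofs are
in Appendices~A--D.

\section{Methods}\label{sec:methods}

\subsection{Setting, estimator and estimands}
At each visit $k=0,\dots,K-1$ attended alive, a covariate $L_k$ is recorded and then a
treatment $A_k\in\{0,1\}$ is assigned. Treatment is absorbing, and $A_{-1}=0$. The event
time is $T$, and follow-up ends at $K$. Let $N(t)=1(T\le t)$ and let $\cF_t$ be the
observed history through $t$, so that $\cF_k$ includes $A_k$. We assume that $N$ has an
intensity $1(T\ge t)\lambda(t)$ in this filtration. We write $\Pn$ for the average over
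$n$ independent, identically distributed subjects and $\Gn=\sqrt n(\Pn-E)$.

Eligibility for trial $m$ is $I_m=1(T>m,\,A_{m-1}=0)$. The regressor is $X_m=x(A_m,L_m)$,
where
\[
x(a,l)=\bigl(x^{(1)}(a,l),\ a\,x^{(2)}(l)\bigr).
\]
The second block contains the coordinate $a$, whose unit vector is $e_A$. The model
includes an intercept, in the sense that $c_0^\top x(a,l)=1-a$ for a fixed vector $c_0$.
Both $x=(1,l,a)$ and models with interactions have this form.

For $s\in(j,j+1]$, the product of the at-risk indicator and the weight in trial $m$ is
\[
W_m(s;\theta)=I_m1(m+s\le T\wedge K)\Bigl[A_m+(1-A_{m+j})\,\nu_j(L_m;\theta^N)
\prod_{k=m+1}^{m+j}\{1-\pi_k(\theta^D)\}^{-1}\Bigr],
\]
and we put $W_m(0)=W_m(0+)$. Here $\pi_k$ models the probability of initiation given the
pre-treatment history at visit $k$, and $\nu_j>0$ is a stabilising numerator, possibly
one. The estimate of $\theta=(\theta^N,\theta^D)$ is $\hat\theta$ and its target is
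$\theta_0$. We drop the argument when it is $\theta_0$, and dots denote derivatives. Put
\[
D(s)=E\sum_mW_m(s)X_mX_m^\top,\qquad
B(t)=\int_0^tD(s)^{-1}E\Bigl\{\sum_mW_m(s)X_m\,dN(m+s)\Bigr\}.
\]
A hat means that $E$ and $\theta_0$ are replaced throughout by $\Pn$ and $\hat\theta$.
Thus $\hat B$ is the weighted Aalen estimator. We work on $[0,\tau^*]$, with
$\tau^*\le K$.

\textbf{Target estimands.} We keep the labels of \citet{karim2026}. Estimand E1 is the
constant hazard difference in the model $x=(1,l,a)$,
\[
\gamma=\frac{\int_0^{\tau^*}\sigma\,dB_A}{\int_0^{\tau^*}\sigma\,ds},\qquad
\sigma(s)=\{e_A^\top D(s)^{-1}e_A\}^{-1},\qquad B_A=e_A^\top B .
\]
By partitioned regression, $\hat\gamma$ is the least-squares estimator of
\citet{mckeague1994} with the weights $W_m$. Estimand E2 is the marginal risk difference
\[
\MRD(t)=E\,r\{B(t)\},\qquad r(b)=e^{-x_0^\top b}-e^{-x_1^\top b},\qquad x_a=x(a,L_0).
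\]
Both are defined whether or not the additive model holds.

\subsection{Confidence interval methods}
Let $dM_m(s)=dN(m+s)-X_m^\top dB(s)$ and $g(t)=E\,\dot r\{B(t)\}$. Define the loading
$\ell_m(s;t)=g(t)^\top D(s)^{-1}X_m$. Record $(m,u)$ is the part of trial $m$ that lies in
the calendar interval $(u,u+1]$. Its contribution at horizon $t$ is
\[
\psi_{mu}(t)=\int_{(u-m,\,u-m+1]\cap(0,t]}\ell_m(s;t)\,W_m(s)\,dM_m(s),\qquad 0\le m\le u<K .
\]
The fixed-weight influence function is $\Psi=\sum_{m,u}\psi_{mu}$, and the complete one is
\begin{gather*}
\varphi(t)=\Psi(t)+\beta(t)^\top\zeta+\chi(t),\\
\beta(t)=E\sum_m\int_0^t\ell_m(s;t)\dot W_m(s)\,dM_m(s),\qquad
\chi(t)=r\{B(t)\}-\MRD(t),
\end{gather*}
where $\zeta$ is the influence function of $\hat\theta$. We compare
\[
\Vrow=E\sum_{m,u}\psi_{mu}^2,\qquad \Vcl=E\Psi^2,\qquad V=E\varphi^2 .
\]
Each gives a Wald interval, with standard error $(\hat V/n)^{1/2}$ in the last case.
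Condition (C5) says that $\Delta=\Vcl-\Vrow$ is positive.

For E1, let $dB^\circ=dB-\sigma D^{-1}e_A(dB_A-\gamma\,ds)$. This is the population fit
with a constant treatment coefficient. Define $\varphi^\gamma$ as
$\Psi(\tau^*)+\beta(\tau^*)^\top\zeta$, with $B^\circ$ in place of $B$ in $M_m$ and with
$\tau^*\sigma(s)e_A/\int_0^{\tau^*}\sigma$ in place of $g$ in $\ell_m$.

For bands we use the usual subject-level multipliers \citep{yincai2004}. Let $\xi_i$ be
independent of the data and of each other, with a fixed law of mean zero and variance
one, and put $\Mn f=n^{-1/2}\sum_i\xi_if_i$. For a set
$\mathcal T\subset[0,\tau^*]$, let $\hat c$ be the conditional $1-\alpha$ quantile of
$\sup_{\mathcal T}|\Mn\hat\varphi|/\hat V^{1/2}$. The band is
\begin{equation}\label{eq:band}
\widehat{\MRD}(t)\pm\hat c\,\{\hat V(t)/n\}^{1/2},\qquad t\in\mathcal T .
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

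The law of a subject, $K$, $\tau^*$, $\theta_0$ and $\mathcal T$ may all depend on $n$.
The dimensions of $x$ and $\theta$ are fixed. Constants $c,C,\delta_0>0$ do not depend on
$n$, and uniform integrability is over $n$. For a function on $[0,\tau^*]$, let
$\|f\|_v$ be its supremum norm plus its total variation.

A subject may be a control $K$ times but initiates at most once. The two blocks of $D$
therefore grow at different rates, and no scalar normalisation keeps it well
conditioned. We rescale the two blocks of estimating equations separately, using
\[
J=\mathrm{diag}(K^{-1}\mathrm{Id},\ \mathrm{Id}),\qquad \omega_m=A_m+(1-A_m)/K .
\]
Then $\|JX_m\|\le\omega_m\|X_m\|$ and $\sum_mI_m\omega_m\le2$, whatever $K$ is.

\textbf{Regularity conditions (A1)--(A4).}
\begin{enumerate}
\item[(A1)] The weights are twice continuously differentiable on
$\|\theta-\theta_0\|\le\delta_0$. With the supremum taken over this ball, let
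\[
a_m=\omega_m(1+\|X_m\|)^2\|W_m\|_v,\quad
a_m'=\omega_m(1+\|X_m\|)^2\sup_\theta\bigl(\|\dot W_m\|_v+\|\ddot W_m\|_v\bigr),
\]
$F=\sum_ma_m$ and $F'=\sum_ma_m'$. Both $F^2$ and $F'$ are uniformly integrable.
\item[(A2)] The matrix $\Gamma=JD$ satisfies $\|\Gamma^{-1}\|_\infty\le C$.
\item[(A3)] $\hat\theta-\theta_0=\Pn\zeta+o_p(n^{-1/2})$, where $E\zeta=0$ and
$\|\zeta\|^2$ is uniformly integrable. The estimate $\hat\zeta$ satisfies
$\Pn\|\hat\zeta-\zeta\|^2=o_p(1)$.
\item[(A4)] The square of
$R=\max_a(1+\|x_a\|)^2e^{\delta_0\|x_a\|}\sup_te^{-x_a^\top B(t)}$ is uniformly integrable.
\end{enumerate}

\textbf{Model conditions (M) and (W).} These are used only where stated.
\begin{enumerate}
\item[(M)] $E\{\int_0^tW_m\,dM_m\mid\cF_m\}=0$ for all $m$ and all $t\le\tau^*$.
\item[(W)] $\pi_k(\theta_0^D)$ is the true initiation probability. The denominator block
of $\zeta$ is a sum of square-integrable terms $I_kv_k(A_k-\pi_k)$, with $v_k$ a function
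of the pre-treatment history at visit $k$.
\end{enumerate}

\textbf{Remarks on the conditions.}
For a fixed law and fixed $K$, the requirement on $F$ is equivalent to the moment
condition (C1) of \citet{karim2026}. The requirement on $F'$ is a first moment and is
vacuous for fixed weights. Conditions (A2)--(A4) correspond to (C3), (C2) and (C4) there.
We do not ask that $D$ be continuous. It generally jumps at the integers, where a trial
reaches the end of follow-up. Section~\ref{sec:fine} verifies the conditions in a family
with unbounded $K$.

Condition (M) says that the structural model holds given the history at trial entry.
Assume consistency, sequential exchangeability, positivity and a correct denominator.
Then (M) is the usual weighting identity whenever the counterfactual cumulative hazard
under sustained treatment $a$, given that history, is $x(a,L_m)^\top B$. In that case
$\MRD$ is the causal risk difference. Later covariates may affect both the hazard and
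treatment. Condition (W) covers a correct logistic model fitted either to the original
person-visits or to the stacked records.

\medskip
\textbf{Theorem 1 (Uniform linearity and variance consistency for any number of
trials).} \emph{Assume (A1)--(A4).}
\begin{enumerate}
\item[(a)] \emph{$\|\sqrt n(\widehat{\MRD}-\MRD)-\Gn\varphi\|_\infty=o_p(1)$. Let
$\mathbb Z_n$ be the centred Gaussian process with the covariance of $\varphi$. The
bounded-Lipschitz distance on $\ell^\infty[0,\tau^*]$ between the laws of
$\sqrt n(\widehat{\MRD}-\MRD)$ and $\mathbb Z_n$ tends to zero.}
\item[(b)] \emph{$\|\hat V-V\|_\infty$ and $\|\hat V_{\rm cl}-\Vcl\|_\infty$ are $o_p(1)$.
So is $\hat V_{\rm row}(t_n)-\Vrow(t_n)$, for any $t_n\le\tau^*$.}
\item[(c)] \emph{$\sqrt n\,\tau^*(\hat\gamma-\gamma)=\Gn\varphi^\gamma+o_p(1)$, where
$(\varphi^\gamma)^2$ is uniformly integrable, and
$\Pn(\hat\varphi^\gamma)^2-E(\varphi^\gamma)^2=o_p(1)$.}
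\end{enumerate}
Wald intervals based on $\hat\varphi$ or $\hat\varphi^\gamma$ thus have asymptotically
exact coverage whenever the variance is bounded away from zero. Part~(c) allows the
treatment effect to vary with time.

\medskip
For integers $1\le\tau\le K$, with $\binom j2=0$ when $j<2$, define
\[
\kappa(\tau,K)=1+\binom\tau2-\binom{\tau-\lfloor K/2\rfloor}2-\binom{\tau-\lceil K/2\rceil}2 .
\]

\textbf{Theorem 2 (Exact range of the row-level error).}
\emph{Fix integers $1\le\tau\le K$ and take $\tau^*=\tau$.}
\begin{enumerate}
\item[(a)] \emph{Under (A1)--(A4) and (M),
\[
\Vcl(\tau)\le\kappa(\tau,K)\,\Vrow(\tau),
\]
and the two variances are equal if $\tau=1$.}
\item[(b)] \emph{If $\tau\ge2$, every number in $(0,\kappa(\tau,K))$ equals
$\Vcl(\tau)/\Vrow(\tau)$ for some mechanism and regressor $x$ satisfying (A1)--(A4), (M)
and (W). The mechanism can be chosen with finitely many covariate values, positive
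hazards and initiation probabilities in $(0,1)$.}
\end{enumerate}
A correct model therefore does not imply (C5), and the row-level variance can be too
large by any factor. In the other direction, $\kappa^{1/2}$ is the smallest multiplier
that always brings the row-level standard error up to the clustered one.

\textbf{Remark (why the bound is quadratic).}
At most $\tau$ trials overlap at any time. If the records within each trial were
uncorrelated, the proof of~(a), applied to whole trials, would give the bound $\tau$.
\citet{karim2026} appeals to such orthogonality in attributing $\Delta$ to cross-trial
terms. It need not survive weighting. A confounder measured after trial entry can raise
the weight and shift the residual of every later record in that trial. In the mechanisms
that approach the bound, these records are almost perfectly correlated.

\medskip
For the next result write $\Psi=\Psi_1+\Psi_0$, collecting the treated-arm and
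control-arm records, and put $V_1=E\Psi_1^2$. Let
$Y^0(t)=1(T\ge t,\,A_{\lceil t\rceil-1}=0)$ indicate untreated person-time, and define
\begin{gather*}
\bar S(\tau)=Ee^{-x_0^\top B(\tau)},\qquad
\mathcal I=E\int_0^K\frac{Y^0(t)}{\lambda(t)}\,dt,\\
C_*=\|g(\tau)\|^2\,\|\Gamma^{-1}\|_\infty^2\max_m
E\bigl\{(1-A_m)\|W_m\|_\infty^2\|X_m\|^2(1+\|X_m\|\,\|B\|_v)^2\bigr\}.
\end{gather*}

\textbf{Theorem 3 (Anticonservatism on fine grids).}
\emph{Assume (A1)--(A4), (M) and $\mathcal I<\infty$, and let $0<\tau\le\tau^*$.}
\begin{enumerate}
\item[(a)] \emph{At horizon $\tau$,
\begin{equation}\label{eq:gap}
V_1\le\Vrow\le V_1+\frac{C_*}K,\qquad
\Vcl\ge V_1+\frac{\tau^2\bar S(\tau)^2}{\mathcal I}.
\end{equation}
Hence (C5) holds whenever $K\tau^2\bar S(\tau)^2>C_*\mathcal I$. Under (W), the lower
bound for $\Vcl$ also holds for $V$.}
\item[(b)] \emph{Suppose also that (W) holds, $K\to\infty$, $\tau\ge cK$, $C_*\le C$, and
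$\lambda\ge c/K$ on untreated person-time. Then $V-V_1$ is bounded away from zero, and
the row-level Wald interval covers $\MRD(\tau)$ with probability
\[
2\Phi\bigl\{z_{1-\alpha/2}(V_1/V)^{1/2}\bigr\}-1+o(1).
\]
The upper limit of this probability is strictly less than $1-\alpha$.}
\end{enumerate}
Time is measured in visits, so the scaling in~(b) describes a study of fixed duration
cut into ever shorter intervals. In that limit the row-level sandwich assigns no
variance at all to the control arm.

\medskip
\textbf{Theorem 4 (Bands over a continuum; sign of the weight correction).}
\emph{Assume (A1)--(A4).}
\begin{enumerate}
\item[(a)] \emph{If $\inf_{\mathcal T}V\ge c$, the band \eqref{eq:band} contains $\MRD(t)$
for all $t\in\mathcal T$ with probability tending to $1-\alpha$.}
\item[(b)] \emph{Assume also (M) and (W). Let the denominator be a logistic model with
regressors $Z_k$, fitted by maximum likelihood with each person-visit used once, so that
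its influence function is $\{E(\mathsf s\mathsf s^\top)\}^{-1}\mathsf s$ with
$\mathsf s=\sum_kI_kZ_k(A_k-\pi_k)$. If $\Pi$ is the $L_2$ projection on the coordinates
of $\mathsf s$, then}
\[
V=\Vcl-E(\Pi\Psi)^2+E\chi^2 .
\]
\end{enumerate}
For this way of fitting the weights, part~(b) supplies the sign left undetermined in
Proposition~1 of \citet{karim2026}. It is an instance of the projection principle of
\citet{pierce1982} and \citet{robins1994}; only its verification for the stacked design
is ours.

\section{Results}\label{sec:results}

\subsection{Worst-case coverage with five visits}
Table~\ref{tab:k5} evaluates Theorem~2 at the number of visits used in the simulations
of \citet{karim2026}.

\begin{table}[htbp]\centering
\caption{Sharp bounds for $K=5$. The last two rows are infima over mechanisms. Coverage
is the large-sample coverage of a nominal $95\%$ row-level interval for the fixed-weight
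linearisation, $2\Phi(1.96/\sqrt\kappa)-1$.}\label{tab:k5}
\begin{tabular}{lccccc}
\toprule
Horizon $\tau$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$\kappa(\tau,5)$ & 1 & 2 & 4 & 6 & 7\\
Row-to-cluster standard-error ratio & 1.000 & 0.707 & 0.500 & 0.408 & 0.378\\
Coverage & 0.950 & 0.834 & 0.673 & 0.576 & 0.541\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The sign condition can fail in the main-effects model}
Neither large weights nor interactions are needed to make $\Delta$ negative. Take
$K=\tau=2$, $x=(1,l,a)$, $\nu_j=1$ and a constant hazard $\lambda>0$ for everyone. Let
$L_0$ be uniform on $\{0,1\}$, $L_1=-2$, and $\mathrm{logit}\,\pi_k=(2L_k-1)\log3$. All
models are correct, and $g(2)=e^{-2\lambda}e_A$.

For $s\in(j,j+1]$ the loading is a positive multiple of
$e^{\lambda s}\{A_m-p_j(L_m)\}$, where $p_j$ is the least-squares line of treatment on
the covariate in the weighted risk set. Only trial~0 contributes to $p_1$, so
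$p_1(0)=1/4$ and $p_1(1)=3/4$. The line $p_0$ is fitted to the points $(-2,1/244)$,
$(0,1/4)$ and $(1,3/4)$, with masses proportional to $(e^{-\lambda},1,1)$. The vector
$(1,-3,2)$ annihilates every line evaluated at $-2,0,1$, so the residuals are
proportional to $(e^\lambda,-3,2)$. The first residual is
\[
\Bigl(\frac34+\frac1{244}\Bigr)\frac{e^\lambda}{e^\lambda+13}>\frac1{244},
\]
and hence $p_0(-2)<0$.

For a subject untreated at both visits, $\psi_{01}$ and $\psi_{11}$ are therefore
oppositely signed multiples of $\int_1^2e^{\lambda t}\{dN(t)-1(T\ge t)\lambda\,dt\}$. For
other subjects their product is zero. The record $\psi_{00}$ is a martingale increment
over an earlier interval and is uncorrelated with both. Thus $\Delta(2)<0$.

\subsection{A family with arbitrarily many trials}\label{sec:fine}
Let $z=(1,l)$ and $x=(z,a\tilde z)$, with $\tilde z=1$ or $\tilde z=z$. Suppose that
$\|L_k\|\le C$, $\mathrm{Var}(L_m\mid I_m=1)\succeq c\,\mathrm{Id}$, $\lambda\le C/K$ and
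$\tau^*\le(1-c)K$. Let $\nu_j=1$, and let the model
$\mathrm{logit}\,\pi_k=\theta^\top(1,L_k)-\log K$ be correct, with $\theta_0$ bounded, and
fitted by maximum likelihood. The offset $\log K$ only relabels the intercept.

Each factor of a weight is $1+e^{\theta^\top z}/K$. Hence $F$ and $F'$ are bounded, which
gives (A1). At each $s\le\tau^*$ at least $cK$ trials are still running. Given the
pre-treatment history at entry, an eligible subject is at risk at $s$ as a control with
probability bounded below, and as an initiator with probability at least a constant
times $1/K$. Write $y=(y_1,y_2)$ in blocks and pad $y_2$ with zeros if necessary. Then
\[
y^\top D(s)y\ge c'(K\|y_1\|^2+\|y_1+y_2\|^2)\ge c''(K\|y_1\|^2+\|y_2\|^2).
\]
So the upper-left block of the bounded matrix $\Gamma$ and its Schur complement have
bounded inverses, which gives (A2). A subject's logistic log-likelihood is concave, its
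first three derivatives are bounded near $\theta_0$, and its information is bounded
below, all uniformly in $K$. Taylor expansion of the score gives (A3) and (W). Condition
(A4) holds because $B$ and $L_0$ are bounded, and $C_*$ is bounded as well.

Condition (M) holds, for example, if $L_k$ is binary, $\tilde z=z$, and both the hazard
on $(k,k+1]$ and the law of $L_{k+1}$ depend only on $(A_k,L_k)$, in the same way for
every $k$. If in addition $\lambda\ge c/K$, Theorem~3(b) applies at horizons
$\tau\ge cK$. This family includes confounders that are affected by treatment.

\section{Discussion}\label{sec:disc}

\subsection{Summary of findings}
On a given grid and beyond the first horizon, a correct model confines $\Vcl/\Vrow$ to
$[0,\kappa]$ and to no smaller closed set. On a fine grid the direction of the error is
determined, because the row-level variance of the control arm falls below an information
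bound. Subject-level inference remains valid however many trials are formed.

\subsection{Practical guidance for analysts}
Intervals and bands should be computed from $\hat\varphi$. Under (A1)--(A4), the
asymptotic theory gives no reason to coarsen the grid or to restrict a band to visit
times. If a published analysis reports only a row-level standard error, multiplying it
by $\kappa^{1/2}$ gives a large-sample upper bound on the clustered one under (M). Under
the conditions of Theorem~4(b), $V\le\kappa\Vrow+E\chi^2$.

\subsection{Limitations}
Theorems~2, 3 and~4(b) use (M), which is stronger than correctness given $X_m$ alone. An
unmeasured frailty, as in the simulations of \citet{karim2026}, generally makes (M) only
approximate. Theorems~1 and~4(a) still apply, but under misspecification their targets
need not be causal; see \citet{gervasoni2026}. Sharpness in Theorem~2 is over all
regressors. Our extremal mechanisms use interactions, one rare large weight and
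extrapolation to a rarely untreated group, and narrower classes may admit smaller
constants. The threshold in Theorem~3 is sufficient and has not been optimised. Finally,
the coverage results are first-order and assume administrative censoring only. They do
not account for the finite-sample band coverage of $0.88$ reported by \citet{karim2026}.

\appendix

\section{Processes of bounded variation}

All paths below are one-sidedly continuous, so their suprema and variations are
measurable. Expectations of other path functionals are outer expectations. Products
satisfy $\|f_1f_2\|_v\le\|f_1\|_v\|f_2\|_v$, and the variation of $f^{-1}$ is at most
$\|f^{-1}\|_\infty^2\|f\|_v$. If $Z$ is right-continuous and of bounded variation, then
for every interval $\cJ\subset(0,\tau^*]$,
\begin{equation}\label{eq:parts}
\Bigl\|\int_{\cJ}f\,dZ\Bigr\|\le C\min\bigl(\|f\|_\infty\|Z\|_v,\ \|f\|_v\|Z\|_\infty\bigr).
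\end{equation}
For the second bound, split each coordinate of $f$ into monotone parts and write each
part as an integral of indicators of its level sets, which are intervals.

Call a sequence of processes $Z_n$ \emph{step-approximable} if $\|Z_n\|_\infty=O_p(1)$ and
the following holds. For every $\epsilon>0$ there are random step functions $S_n$, with a
number of pieces bounded in terms of $\epsilon$ alone, such that
$\limsup_n\Pr(\|Z_n-S_n\|_\infty>\epsilon)\le\epsilon$. A piece may be a single point.

We use Lemma~19.34 of \citet{vandervaart1998}. Let a class $\mathcal H$ have envelope $H$,
$L_2$ bracketing numbers $N_{[]}$, and $Eh^2<\delta^2$ for all $h\in\mathcal H$. Put
$\Lambda(\epsilon)=\{1\vee\log N_{[]}(\epsilon)\}^{1/2}$. Then, with $C$ universal,
\begin{equation}\label{eq:vdv}
E\sup_{\mathcal H}|\Gn h|\le C\int_0^\delta\Lambda(\epsilon)\,d\epsilon
+C\sqrt n\,E\bigl[H\,1\{H>\sqrt n\,\delta/\Lambda(\delta)\}\bigr].
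\end{equation}

\textbf{Lemma 1.} \emph{Let $Z$ be a subject-level process with $\|Z\|_v\le H$, whose law
may depend on $n$.}
\begin{enumerate}
\item[(a)] \emph{If $H^2$ is uniformly integrable, then $\Gn Z$ and $\Mn Z$ are
step-approximable. If also $EZ=0$, the centred Gaussian process with the covariance of
$Z$ has bounded expected supremum norm. Its bounded-Lipschitz distance from the law of
$\Gn Z$ tends to zero, and its distance from the conditional law of $\Mn Z$ tends to
zero in probability.}
\item[(b)] \emph{If $H$ is uniformly integrable, then $\|\Pn Z-EZ\|_\infty=o_p(1)$.}
\end{enumerate}

\emph{Proof.} It suffices to treat scalar $Z$. Let $v(t)$ be the expectation of $H$ times
the variation of $Z$ on $[0,t]$. It is nondecreasing and at most $EH^2\le C$. The sets
$\{t:j\delta^2\le v(t)<(j+1)\delta^2\}$ partition $[0,\tau^*]$ into at most $1+C/\delta^2$
intervals. On each, the squared oscillation of $Z$ is at most $H$ times its variation
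there, so it has mean at most $\delta^2$ by monotone convergence. The infimum and
supremum of $Z$ on each interval therefore give $N_{[]}(\delta)\le1+C/\delta^2$ for the
class $\{Z(t)\}$.

Let $[t]$ be a chosen point of the interval containing $t$. The class
$\{Z(t)-Z([t])\}$ has envelope $H$, $L_2$ radius at most $\delta$, and
$\epsilon$-bracketing number at most $(1+4C/\epsilon^2)^2$. Apply \eqref{eq:vdv} with
$2\delta$. Its last term tends to zero by uniform integrability of $H^2$. For
$\delta<1/2$ we obtain
\begin{equation}\label{eq:mod}
\limsup_nE\sup_t|\Gn Z(t)-\Gn Z([t])|\le C\delta\{\log(1/\delta)\}^{1/2}.
\end{equation}
The same bound, with the same intervals, holds for $\Mn Z=\Gn(\xi Z)$. The values at the
chosen points have bounded variances, so both processes are step-approximable.

The Gaussian process has covering numbers at most $1+C/\delta^2$ in its own metric.
Dudley's entropy bound gives \eqref{eq:mod} for it and bounds its expected supremum. It
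remains to compare the three processes at the chosen points. Pass to a subsequence along
which the number of points is constant and their covariance matrix converges.
Lindeberg's theorem applies to $\Gn Z$. It applies conditionally to $\Mn Z$, because the
empirical second moments are consistent and $\max_iH_i=o_p(\sqrt n)$. Letting
$\delta\to0$ proves~(a).

For (b), apply (a) to $Z1(H\le b)$. The remaining part contributes at most
$2E\{H1(H>b)\}$ in expectation, which is uniformly small for large $b$. \eop

\medskip
The next lemma is the step-function argument used to differentiate Stieltjes integrals
\citep{gill1989}, in a form that needs no limiting law.

\textbf{Lemma 2.} \emph{Let $Z_n$ be step-approximable, $\|f_n\|_\infty=o_p(1)$ and
$\|f_n\|_v=O_p(1)$. Then each of $\int_0^tf_n\,dZ_n$ and $\int_0^tZ_n\,df_n$ is $o_p(1)$
uniformly in $t$, provided its integrator is right-continuous and of bounded variation.}

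\emph{Proof.} Choose $S_n$ as in the definition. If $Z_n$ is right-continuous, replace
$S_n$ by its right-continuous version, which does not increase the error. By
\eqref{eq:parts}, substituting $S_n$ for $Z_n$ changes either integral by at most
$C\|f_n\|_v\|Z_n-S_n\|_\infty$. The resulting integrals are at most
$C\|f_n\|_\infty\|S_n\|_v$, which is $o_p(1)$ on the event
$\|Z_n-S_n\|_\infty\le\epsilon$. Let $\epsilon\to0$. \eop

\section{Proofs of Theorem 1 and Theorem 4(a)}

Define
\[
G_m(s;\theta)=W_m(s;\theta)JX_mX_m^\top,\qquad
U_m(t;\theta)=\int_0^tW_m(s;\theta)JX_m\,dM_m(s),
\]
and let $G$ and $U$ be their sums over $m$. Then $EG=\Gamma$, and $EU=0$ by the
definition of $B$. Each trial contains at most one event, so (A1) and (A2) bound
$\|\Gamma\|_v$, $\|\Gamma^{-1}\|_v$ and $\|B\|_v$. Consequently
\begin{equation}\label{eq:env}
\|G_m\|_v+\|U_m\|_v\le Ca_m ,
\end{equation}
and their first two $\theta$-derivatives have norm at most $Ca_m'$. The number of visits
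plays no further part. All remainders below are uniform in time.

\textbf{Step 1: the cumulative coefficients.}
Put $\dot u=E\dot U$ and $\dot\Gamma=E\dot G$. Taylor expansion in $\theta$, (A3) and
Lemma~1(b) give
\begin{equation}\label{eq:taylor}
\sqrt n\,\Pn U(\cdot;\hat\theta)=\Gn(U+\dot u\zeta)+o_p(1),\qquad
\sqrt n(\hat\Gamma-\Gamma)=\Gn(G+\dot\Gamma\zeta)+o_p(1).
\end{equation}
The second-order terms are $O_p(n^{-1/2})\Pn F'$. By Lemma~1(a),
$\|\hat\Gamma-\Gamma\|_\infty=O_p(n^{-1/2})$. Also $\|\hat\Gamma\|_v=O_p(1)$. Thus
$\hat\Gamma$ is invertible throughout $[0,\tau^*]$ with probability tending to one,
$\|\hat\Gamma^{-1}-\Gamma^{-1}\|_\infty=o_p(1)$, and $\|\hat\Gamma^{-1}\|_v$ and
$\|\hat B\|_v$ are $O_p(1)$. We have the exact identity
\[
\hat B(t)-B(t)=\int_0^t\hat\Gamma^{-1}\,d\Pn U(\cdot;\hat\theta).
\]
Insert \eqref{eq:taylor}, discard its remainder by \eqref{eq:parts}, and replace
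$\hat\Gamma^{-1}$ by $\Gamma^{-1}$ using Lemma~2. This gives
\begin{equation}\label{eq:B}
\sqrt n(\hat B-B)(t)=\Gn\int_0^t\Gamma^{-1}d(U+\dot u\zeta)+o_p(1).
\end{equation}
By Lemma~1(a), this process is step-approximable.

\textbf{Step 2: standardisation.}
The function $b\mapsto e^{-x_a^\top b}$ is convex. Hence $2R$ bounds $r$ and its first two
derivatives within distance $\delta_0$ of the convex hull of the range of $B$. It follows
that $\|r(B)\|_v+\|\dot r(B)\|_v\le CR$. Lemma~1(b) and Taylor expansion give
$\|\hat g-g\|_\infty=o_p(1)$ and
\[
\sqrt n(\widehat{\MRD}-\MRD)=\Gn\chi+g^\top\sqrt n(\hat B-B)+o_p(1).
\]
Since $\Gamma^{-1}J=D^{-1}$, the right side is $\Gn\varphi+o_p(1)$ by \eqref{eq:B}.
Moreover $E\varphi=0$ and $\|\varphi\|_v\le C(F+\|\zeta\|+R)$. Lemma~1(a) proves
Theorem~1(a).

\textbf{Step 3: the variances.}
The fitted version of $U_m$ is
\[
\hat U_m(t)=U_m(t;\hat\theta)-\int_0^tG_m(s;\hat\theta)\,d(\hat B-B)(s).
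\]
For an interval $\cJ\subset(0,t]$ let
\[
e_m(\cJ)=\hat g(t)^\top\int_{\cJ}\hat\Gamma^{-1}d\hat U_m-g(t)^\top\int_{\cJ}\Gamma^{-1}dU_m .
\]
Replacing $\hat\theta$ by $\theta_0$ changes $U_m$ and $G_m$ by $O_p(n^{-1/2})a_m'$ in
$\|\cdot\|_v$. Use the second bound in \eqref{eq:parts} for the integral against
$\hat B-B$, and the first for the other terms. Then
\[
|e_m(\cJ)|\le o_p(1)a_m+O_p(n^{-1/2})a_m'.
\]
Bounding every integral by total variation instead gives
$\sum_{\cJ}|e_m(\cJ)|\le O_p(1)(a_m+n^{-1/2}a_m')$ over disjoint intervals. The random
factors are common to all subjects, trials, intervals and horizons. Hence both
$(\hat\Psi-\Psi)^2$ and $\sum_{m,u}(\hat\psi_{mu}-\psi_{mu})^2$ are at most
\[
\{o_p(1)F+O_p(n^{-1/2})F'\}(F+n^{-1/2}F').
\]
The sample average of this bound is $o_p(1)$. Indeed $\Pn F^2=O_p(1)$, and
$n^{-1}\Pn F'^2\le(n^{-1}\max_iF_i')\Pn F'=o_p(1)$ by uniform integrability.

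The fitted version of $\dot u$ is
$\Pn\dot U(\cdot;\hat\theta)-\int\Pn\dot G(\cdot;\hat\theta)\,d(\hat B-B)$. It is uniformly
consistent by Lemma~1(b) and \eqref{eq:parts}. Since
$\beta(t)^\top=g(t)^\top\int_0^t\Gamma^{-1}d\dot u$, a further use of \eqref{eq:parts} gives
$\|\hat\beta-\beta\|_\infty=o_p(1)$. Also $|\hat\chi-\chi|\le o_p(1)R$. With (A3), we
obtain $\sup_t\Pn(\hat\varphi-\varphi)^2=o_p(1)$. Now apply Lemma~1(b) to $\varphi^2$ and
$\Psi^2$, and the weak law of large numbers to $\sum\psi_{mu}(t_n)^2\le CF^2$. The
Cauchy--Schwarz inequality completes the proof of Theorem~1(b).

\textbf{Step 4: the constant hazard difference.}
Since $Je_A=e_A$, we have $D^{-1}e_A=\Gamma^{-1}e_A$. Thus
$c\le\sigma\le e_A^\top\Gamma e_A\le C$ and $\|\sigma\|_v\le C$. The function
$\rho(t)=B_A(t)-\gamma t$ satisfies $\|\rho\|_v\le C$ and $\int\sigma\,d\rho=0$. With all
integrals over $(0,\tau^*]$,
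\[
(\hat\gamma-\gamma)\int\hat\sigma\,ds=\int\hat\sigma\,d(\hat B_A-B_A)+\int(\hat\sigma-\sigma)\,d\rho .
\]
In the first term on the right, Lemma~2 allows $\sigma$ to replace $\hat\sigma$ at a cost
of $o_p(n^{-1/2})$. In the second,
$\hat\sigma-\sigma=\sigma^2e_A^\top\Gamma^{-1}(\hat\Gamma-\Gamma)\Gamma^{-1}e_A+O_p(n^{-1})$.
By \eqref{eq:taylor} and \eqref{eq:B}, $\sqrt n$ times the right side is
\[
\Gn\int\sigma e_A^\top\Gamma^{-1}\bigl\{d(U+\dot u\zeta)
+(G+\dot\Gamma\zeta)\,\sigma\Gamma^{-1}e_A\,d\rho\bigr\}+o_p(1).
\]
The expression in braces is $d(U+\dot u\zeta)$ computed with $B^\circ$ in place of $B$.
Division by $\int\hat\sigma\,ds/\tau^*$ gives the stated expansion, with
$|\varphi^\gamma|\le C(F+\|\zeta\|)$. Finally,
$\|\hat B^\circ-B^\circ\|_\infty=o_p(1)$ by \eqref{eq:parts}, and
$\|\hat B^\circ\|_v=O_p(1)$. The fitted integrand
$\tau^*\hat\sigma e_A^\top\hat\Gamma^{-1}/\int\hat\sigma$ is also uniformly consistent,
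with $\|\cdot\|_v=O_p(1)$. These are the only properties of $\hat B$ and
$\hat g^\top\hat\Gamma^{-1}$ used in Step~3, so the variance estimator is consistent. This
proves Theorem~1(c). \eop

\textbf{Step 5: the band.}
Work under the joint law of the data and the multipliers. Taylor expansion, and
Lemma~1(b) applied to the mean-zero processes $\xi\dot U$ and $\xi\dot G$, give
\[
\Mn U(\cdot;\hat\theta)=\Mn U+o_p(1),\qquad \Mn G(\cdot;\hat\theta)=\Mn G+o_p(1).
\]
By Lemma~2, $\int\Mn G(\cdot;\hat\theta)\,d(\hat B-B)=o_p(1)$, so $\Mn\hat U=\Mn U+o_p(1)$.
The argument for \eqref{eq:B} then gives $\Mn\hat\Psi=\Mn\Psi+o_p(1)$. Conditional
Chebyshev and (A3) give $\Mn(\hat\zeta-\zeta)=o_p(1)$. Lastly,
\[
\Mn(\hat\chi-\chi)=\{\Mn\dot r(B)\}^\top(\hat B-B)-(\widehat{\MRD}-\MRD)\Mn1
+O_p(n^{-1/2})=o_p(1).
\]
Thus $\Mn\hat\varphi=\Mn\varphi+o_p(1)$. By Markov's inequality the remainder is also
negligible conditionally on the data, in probability.

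Let $\mathcal Z_n=\sup_{\mathcal T}|\mathbb Z_n|/V^{1/2}$. By Theorem~1 and Lemma~1(a), the
law of the studentised supremum and the conditional law of its multiplier version both
approach the law of $\mathcal Z_n$ in bounded-Lipschitz distance. Corollary~2.1 of
\citet{cck2014} states that, if $\mathcal Z$ is the almost surely finite supremum of the
absolute value of a separable centred Gaussian process with unit variances, then
$\sup_y\Pr(|\mathcal Z-y|\le\epsilon)\le4\epsilon(E\mathcal Z+1)$. As $E\mathcal Z_n$ is
bounded, both approximations hold in Kolmogorov distance, and $\mathcal Z_n$ has a
continuous law. For each small $\epsilon>0$, $\hat c$ therefore lies between the
$1-\alpha-\epsilon$ and $1-\alpha+\epsilon$ quantiles of $\mathcal Z_n$ with probability
tending to one. The coverage is then within $\epsilon+o(1)$ of $1-\alpha$. This proves
Theorem~4(a). \eop

\section{Proof of Theorem 2}

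By (M) and a monotone class argument,
\begin{equation}\label{eq:M}
E\Bigl\{\int_0^{\tau^*}f(s)^\top X_m\,W_m(s)\,dM_m(s)\Bigm|\cF_m\Bigr\}=0
\end{equation}
for every bounded, deterministic Borel function $f$. In particular
$E(\psi_{mu}\mid\cF_m)=0$. All these variables are square integrable by (A1).

\subsection{The upper bound}
We expand each record in martingale differences, a device familiar from time series
\citep{hannan1973}, and count the records that share a difference. Let $\cG_k$ be
generated by $\cF_k$ and by $N$ on $[0,k+1]$, with $\cG_{-1}$ trivial. Then
$\cG_{k-1}\subset\cF_k\subset\cG_k$. Write
$P_k=E(\cdot\mid\cG_k)-E(\cdot\mid\cG_{k-1})$.

The record $\psi_{mu}$ is $\cG_u$-measurable. For $u=m$, \eqref{eq:M} gives
$\psi_{mm}=P_m\psi_{mm}$. When $\tau=1$ these are the only records, so they are orthogonal
and $\Vcl=\Vrow$.

For $u>m$, the record vanishes unless $T>m+1$. On that event, every bounded
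$\cG_m$-measurable variable agrees with a bounded $\cF_m$-measurable one. So \eqref{eq:M}
implies $E(\psi_{mu}\mid\cG_m)=0$, and $\psi_{mu}=\sum_{k=m+1}^uP_k\psi_{mu}$.

Thus $P_k$ annihilates every record except $(k,k)$ and those in
\[
\mathcal R_k=\{(m,u):0\le m<k\le u\le\min(K,m+\tau)-1\}.
\]
The substitution $i=k-m$, $j=u-k+1$ identifies $\mathcal R_k$ with the pairs of positive
integers satisfying $i+j\le\tau$, $i\le k$ and $j\le K-k$. Since $\tau\le K$, a pair with
$i+j\le\tau$ cannot violate both of the last two constraints. Hence
\[
|\mathcal R_k|=\binom\tau2-\binom{\tau-k}2-\binom{\tau-K+k}2 .
\]
This is concave in $k$ and symmetric about $K/2$. Its maximum is $\kappa-1$, attained at
$k=\lfloor K/2\rfloor$. By orthogonality of the $P_k$ and the Cauchy--Schwarz inequality,
\[
\Vcl=\sum_kE\Bigl(\sum_{m,u}P_k\psi_{mu}\Bigr)^2
\le\kappa\sum_k\sum_{m,u}E(P_k\psi_{mu})^2=\kappa\Vrow .
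\]

\subsection{Attainment}
Let $\tau\ge2$, $k=\lfloor K/2\rfloor$ and $h=\kappa-1\ge1$. We arrange for one rare event
to dominate both variances. On that event the $h$ records in $\mathcal R_k$ will be nearly
equal in $L_2$, and record $(k,k)$ will be nearly $y$ times each of them. The parameters
are $b>0$, $p\in(0,1/4)$ and $y\in[-h,1]$. At first we allow zero hazards and degenerate
treatment probabilities.

\textbf{Prognosis.} An untreated subject occupies one of the positions
\[
0,\dots,k-1,\quad *,\quad o_1,\dots,o_{\tau-1},\quad\infty .
\]
From one visit to the next, a survivor moves from $i$ to $i+1$ if $i<k-1$. From $k-1$ the
move is to $*$ with probability $1/\tau$, and to $o_1$ otherwise. From $o_i$ it is to
$o_{i+1}$ if $i<\tau-1$. From $*$, $o_{\tau-1}$ and $\infty$ it is to $\infty$.

The hazard is zero at $0,\dots,k-1$ and $\infty$. At the other positions it is constant,
with one-interval survival probability $1/(1+b)$ at $*$ and $s_i/s_{i-1}$ at $o_i$. Here
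$s_0=1$ and
\[
\frac1{\tau(1+b)}+\Bigl(1-\frac1\tau\Bigr)s_i=\frac1{1+ib},\qquad1\le i\le\tau-1 .
\]
The $s_i$ are decreasing, and they are positive because $\tau(1+b)>1+ib$. Let $S_c$ be
the survival function without treatment, starting from position $c$. By construction,
\begin{equation}\label{eq:lin}
1/S_m(k-m+i)=1+ib\quad(m<k,\ 0\le i\le\tau-1),\qquad 1/S_*(s)=1+b\quad(s\ge1).
\end{equation}
Treated subjects have hazard one.

\textbf{Covariates and treatment.} The covariate is a pair $(c,f)$, consisting of the
position and a flag $f\in\{1,2\}$ that does not affect prognosis. The flag is carried
forward, except that it is set to $2$ on a move into $*$ at any visit other than $k$. One
further state, $\dagger$, occurs only at visit~0. Without treatment it has zero hazard
and is followed by $(\infty,1)$.

At visit~0, state $\dagger$ has probability $1/2-p$, state $(*,1)$ has probability $p$,
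and the others share $1/2$ equally. The initiation probability is $1$ in $\dagger$,
$1-p$ in $(*,1)$, and $0$ elsewhere. We take $\nu_j=1$.

\textbf{The regression model.} Let $x(a,l)=((1-a)z(l),a)$, where $z(c,f)=e_{c,f}$ is a
unit vector and
\[
z(\dagger)=e_{\infty,1}+\sum_{c\in\{0,\dots,k-1,*\}}t_c(e_{c,1}-e_{c,2}).
\]
The coordinates of $z$ sum to one, so the model has an intercept. Condition (M) holds
with $B_{c,f}=-\log S_c$ and $B_A(s)=s$, because prognosis depends only on position and
treatment, and $z(\dagger)^\top B=0$. The gradient has coordinates
\[
-g_{c,1}(\tau)=\Pr\{L_0=(c,1)\}S_c(\tau)+(1/2-p)t_c ,
\]
which we may set freely through the $t_c$.

No control is in state $\dagger$, so $D(s)$ is diagonal and does not involve the $t_c$.
For $s\in(j,j+1]$, its entry for $l=(c,f)$ is $q_{lj}S_c(s)$, where
\[
q_{lj}=\sum_{m\le K-1-j}\Pr(I_m=1,\,L_m=l,\,A_m=0)>0 .
\]
Consider a control record with $L_m=l$ and $j=u-m<\tau$. Since $dB_l/S_c=d(1/S_c)$,
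\begin{equation}\label{eq:row}
\psi_{mu}=\frac{-g_l(\tau)}{q_{lj}}\,W_m(j+)
\Bigl\{\frac{1(T>u+1)}{S_c(j+1)}-\frac{1(T>u)}{S_c(j)}\Bigr\}.
\end{equation}
Position $m<k$ is never occupied by an eligible subject after visit $m$. Hence
$q_{(m,1),j}=q_{(m,1),0}$ for $j\le K-1-m$. Also $q_{(*,1),0}=p(p+\varpi)$, where
$\varpi=\Pr\{L_0=(0,1)\}/\tau$ does not depend on $p$. Choose the $t_c$ so that
\[
-g_{m,1}(\tau)=q_{(m,1),0}\quad(m<k),\qquad -g_{*,1}(\tau)=y(p+\varpi).
\]
The $t_c$, and hence all coordinates of $g(\tau)$, stay bounded as $p\to0$.

\textbf{The variances.} The event $\mathcal E=\{I_k=1,\,L_k=(*,1),\,A_k=0\}$ has
probability $\varpi p$. On it, $L_m=(m,1)$ for all $m<k$, and each record in
$\mathcal R_k$ has weight $1/p$. Given $\mathcal E$, the indicator $H=1(T>k+1)$ has mean
$1/(1+b)$, and a survivor has no later event. By \eqref{eq:lin} and \eqref{eq:row}, on
$\mathcal E$,
\[
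p\,\psi_{mu}=
\begin{cases}
bH-(1-H),&(m,u)\in\mathcal R_k,\ u=k,\\
bH,&(m,u)\in\mathcal R_k,\ u>k,\\
y\{bH-(1-H)\},&(m,u)=(k,k),\\
0,&\text{otherwise.}
\end{cases}
\]

Off $\mathcal E$, every nonzero weight is one. For fixed $b$, all diagonal entries of $D$
except that for $(*,1)$ are bounded below as $p\to0$. So all records are bounded, except
those of trial~0 for controls who start in $(*,1)$. Such subjects have probability $p^2$.
Their first record is $O(1/p)$, and their later records in that trial vanish by
\eqref{eq:row}. The complement of $\mathcal E$ thus contributes $O(1)$ to both variances.

Let $h'$ be the number of pairs in $\mathcal R_k$ with $u=k$. The event $\mathcal E$
contributes $\varpi b/\{p(1+b)\}$ times the numerator and the denominator below to $\Vcl$
and $\Vrow$ respectively. Hence
\[
\lim_{p\to0}\frac{\Vcl}{\Vrow}=\frac{(h+y)^2b+(h'+y)^2}{(h+y^2)b+h'+y^2}.
\]
As $b\to\infty$ this tends to $(h+y)^2/(h+y^2)$, which is $0$ at $y=-h$ and $\kappa$ at
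$y=1$. Given $\varrho\in(0,\kappa)$, fix $b$ and then $p$ so that the ratio is below
$\varrho$ at $y=-h$ and above $\varrho$ at $y=1$.

\textbf{Removing the degeneracies.} Keep the $t_c$ as they are. Replace the initiation
probabilities $0$ and $1$ by $\eta$ and $1-\eta$, and add $\eta$ to every untreated hazard.
Since $z$ sums to one, (M) holds with $B_{c,f}(s)=-\log S_c(s)+\eta s$. A logistic model
with three parameters, for $\dagger$, $(*,1)$ and the remaining states, is correct.
Weights and covariates are bounded, and $D(s)$ is positive definite uniformly in $s$ and
$y$. So (A1)--(A4) and (W) hold.

Both variances are finite sums, over covariate and treatment paths, of integrals whose
integrands are bounded and continuous in $(\eta,y)\in[0,1/2]\times[-h,1]$. The treated
records keep $\Vrow$ positive. The two strict inequalities therefore persist for small
$\eta>0$, and the intermediate value theorem gives a $y$ at which the ratio is exactly
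$\varrho$. \eop

\section{Proofs of Theorem 3 and Theorem 4(b)}

Changing $\theta^N$ multiplies each record of trial $m$ by an $\cF_m$-measurable factor.
By \eqref{eq:M} and (A1), the numerator block of $\beta$ is therefore zero. So
$\beta^\top\zeta$ involves only the denominator block of $\zeta$.

\textbf{The treated arm.}
A subject is in the treated arm of at most one trial. Consider two of its records, with
$u<u'$. The later one vanishes unless $T>u'$. On that event the earlier one agrees with
an $\cF_m$-measurable variable, because it contains no event and has weight one. By
\eqref{eq:M} the two are orthogonal. Thus the treated records contribute exactly $V_1$ to
$\Vrow$.

On the event $\{I_mA_m=1\}$, both $\Psi_0$ and $\chi$ agree with $\cF_m$-measurable
variables. Under (W), so does $\beta^\top\zeta$. By \eqref{eq:M} again,
\begin{equation}\label{eq:split}
\Vcl=V_1+E\Psi_0^2,\qquad V=V_1+E(\Psi_0+\beta^\top\zeta+\chi)^2,
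\end{equation}
where the second identity uses (W).

\textbf{The control records.}
For a control, $JX_m=X_m/K$, so
$|\ell_m|\le\|g(\tau)\|\,\|\Gamma^{-1}\|_\infty\|X_m\|/K$. A trial has at most one event,
and therefore
\[
\sum_u|\psi_{mu}|\le K^{-1}\|g(\tau)\|\,\|\Gamma^{-1}\|_\infty
\|W_m\|_\infty\|X_m\|(1+\|X_m\|\,\|B\|_v).
\]
Square this, take expectations and sum over the $K$ trials. The control records
contribute at most $C_*/K$ to $\Vrow$. This proves the first part of \eqref{eq:gap}.

\textbf{An information inequality.}
We apply the Cram\'er--Rao argument, using the score for adding a constant to the
untreated hazard:
\[
Q(t)=\int_0^tY^0(v)\{\lambda(v)^{-1}dN(v)-dv\}.
\]
This is a square-integrable martingale with $EQ(K)^2=\mathcal I$. If $Y^0(t)=1$, the
subject has been alive and untreated since time zero, so
\begin{equation}\label{eq:Q}
Q(t)=-t+1(T=t)/\lambda(t).
\end{equation}
For an adapted right-continuous process $\mathcal A$ that starts at zero and has
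square-integrable variation, optional projection gives
$E\{Q(K)\mathcal A(K)\}=E\int Q\,d\mathcal A$. Apply this to the control-arm contribution
of each trial, accumulated in calendar time. Put
$f_m(s)=(1-A_m)\ell_m(s;\tau)W_m(s)$. It is predictable in calendar time and vanishes
unless $Y^0(m+s)=1$. By \eqref{eq:Q} and the continuity of $B$,
\[
E\{Q(K)\Psi_0\}=\sum_mE\int_0^\tau\frac{f_m(s)}{\lambda(m+s)}\,dN(m+s)
-\sum_mE\int_0^\tau(m+s)f_m(s)\,dM_m(s).
\]
The second sum is zero by \eqref{eq:M}. In the first, replace $dN$ by its compensator
and write $1-A_m=X_m^\top c_0$. This gives
\[
E\{Q(K)\Psi_0\}=\int_0^\tau g(\tau)^\top D(s)^{-1}
E\Bigl\{\sum_mW_m(s)X_mX_m^\top\Bigr\}c_0\,ds
=\tau\,g(\tau)^\top c_0=-\tau\bar S(\tau).
\]
The last step uses $c_0^\top x_0=1$ and $c_0^\top x_1=0$. By the Cauchy--Schwarz
inequality, $E\Psi_0^2\ge\tau^2\bar S(\tau)^2/\mathcal I$.

The increment $Q(k+1)-Q(k)$ is $\cG_k$-measurable and has mean zero given $\cF_k$. Under
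(W), the term $I_kv_k(A_k-\pi_k)$ is $\cF_k$-measurable and has mean zero given
$\cG_{k-1}$. Hence $Q(K)$ is orthogonal to $\beta^\top\zeta$. It is also orthogonal to the
$\cF_0$-measurable variable $\chi$. The same lower bound thus holds for
$E(\Psi_0+\beta^\top\zeta+\chi)^2$. With \eqref{eq:split}, this proves Theorem~3(a).

\textbf{Coverage.}
Under the conditions of Theorem~3(b), $\mathcal I\le K^2/c$. By Jensen's inequality,
$\bar S(\tau)\ge\exp(-\|B\|_\infty E\|x_0\|)$, which is bounded below. Hence $V-V_1$ is
bounded away from zero, while $V$ is bounded above. Theorem~1 and \eqref{eq:gap} give
$\hat V_{\rm row}=V_1+o_p(1)$ and show that $(n/V)^{1/2}(\widehat{\MRD}-\MRD)(\tau)$ is
asymptotically standard normal. The coverage formula follows. \eop

\textbf{The weight correction.}
Differentiating with respect to $\theta^D$ multiplies record $(m,u)$ by
$(1-A_m)\sum_{k=m+1}^u\pi_kZ_k$. Now expand $E(\psi_{mu}\mathsf s)$ over the visits in
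$\mathsf s$. Visits $k\le m$ contribute zero by \eqref{eq:M}. Visits $k>u$ contribute zero
because their scores have mean zero given $\cG_u$. For $m<k\le u$, the score is
$-\pi_kZ_k$ wherever a control record is nonzero, and is zero wherever a treated record
is nonzero. Summing over records shows that the denominator block of $\beta$ is
$-E(\Psi\mathsf s)$. Hence $\varphi=\Psi-\Pi\Psi+\chi$. The variable $\chi$ is a function
of $L_0$, so it is orthogonal to $\Psi$ and to $\mathsf s$. Taking second moments proves
Theorem~4(b). \eop

\end{document}
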